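\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}
\newtheorem{example}[lem]{Example}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Hess}{Hess}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Stability of the cut locus on open manifolds]{Topological and Lipschitz stability of the cut locus on open manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the complete Riemannian manifolds whose cut locus is topologically stable in the sense of Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann: they are the closed manifolds and the simply connected manifolds without conjugate points. The weaker metric stability can be achieved on every open manifold, but its Lipschitz form is again restrictive. If the cut locus of an open manifold is a locally Lipschitz function of the base point for the Hausdorff distance, then all Busemann functions are $C^1$, all rays extend to lines, and the manifold is diffeomorphic to a product with $\RR$. In non-negative Ricci curvature, this Lipschitz property characterizes the Riemannian products of closed manifolds with Euclidean spaces. We also show that, on open surfaces and on open manifolds without conjugate points, every point with non-empty cut locus is the unique Fr\'echet mean of a measure that vanishes near that cut locus and whose sample means violate a prescribed rate of convergence.
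\end{abstract}
\maketitle

\section{Introduction}

The way in which the cut locus moves with its base point governs the regularity of averaged distance functions, and hence the behavior of Fr\'echet means. Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite{EGHT} introduced two stability conditions for this motion and proved a Central Limit Theorem (CLT) on complete manifolds satisfying the stronger one. They showed that closed manifolds satisfy both conditions and gave two non-compact surfaces where stability fails. In this article we ask which non-compact manifolds have a stable cut locus.

Let us first recall the definitions. Throughout, $M$ is a connected, complete $C^\infty$ Riemannian manifold of dimension $m\geq 2$ without boundary. It is \emph{closed} if it is compact, and \emph{open} otherwise. We write $\Cut(A)=\bigcup_{q\in A}\Cut(q)$ and denote the open $r$-neighborhood of $A$ by $B(A,r)$. Following \cite{EGHT}, the cut locus $\Cut(p)$ is
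\begin{itemize}
\item \emph{topologically stable} if each of its open neighborhoods contains $\Cut(B(p,r))$ for some $r>0$;
\item \emph{metrically stable} if this holds for the neighborhoods $B(\Cut(p),\varepsilon)$, $\varepsilon>0$.
\end{itemize}
When no point is mentioned, the property is required at every point. The flat cylinder has the second property but not the first, and the Beltrami trumpet has neither \cite[Section 3]{EGHT}. Later work of Bhowmick, Itoh and Prasad \cite{BIP} and of Bhowmick \cite{Bh} gives Hausdorff continuity of the cut locus when the metric also varies, always on compact manifolds. The Lipschitz estimates for the cut time in \cite{IT2,LN} concern geodesics of bounded length. We know of no earlier result that derives global restrictions on an open manifold from the stability of its cut locus.

Our first result is a classification.

\begin{theorem}\label{T:TOP}
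Let $M$ be open and let $p\in M$. Then $\Cut(p)$ is topologically stable if and only if $\Cut(q)=\emptyset$ for all $q$ near $p$. Consequently, a complete manifold has topologically stable cut locus if and only if it is closed, or simply connected without conjugate points.
\end{theorem}

Thus the CLT in \cite{EGHT} applies to an open manifold only when there are no cut points at all. Metric stability is very different: every open manifold carries a complete metric with this property (Proposition~\ref{P:FLEX}). The flat cylinder, however, satisfies a linear estimate, $\Cut(B(p,r))\subseteq B(\Cut(p),r)$. Let us call the cut locus \emph{Lipschitz stable} if $p\mapsto\Cut(p)$ is locally Lipschitz for the Hausdorff distance (see Definition~\ref{D:LIP}). This holds on all closed manifolds and on all symmetric spaces. Our main result is that on open manifolds it forces a splitting, without any assumption on the curvature.

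\begin{theorem}\label{T:LIP}
Let $M$ be an open manifold with Lipschitz stable cut locus. Then:
\begin{itemize}
\item[(1)] the Busemann function of every ray is of class $C^1$;
\item[(2)] every ray extends to a line;
\item[(3)] $M$ is diffeomorphic to $H\times\RR$ for some smooth manifold $H$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C:RIC}
A complete manifold with non-negative Ricci curvature has Lipschitz stable cut locus if and only if it is isometric to $N\times\RR^k$, where $k\geq0$ and $N$ is closed (possibly a point).
\end{corollary}

The main step is an inequality for geodesic bigons. Suppose that the cut locus moves with speed at most $L$ near $p$, and that two minimal geodesics leave $p$ at angle $\theta$ and reach a common endpoint at angle $\alpha$. We prove that
\[
\sin(\theta/2)\leq L\sin(\alpha/2),
\]
however long the geodesics are. With a constant depending on the length, such a comparison follows from the smoothness of the geodesic flow, and Ivanov \cite[Section 3]{Iv} used one to extend minimal geodesics. A constant independent of the length allows us to send the endpoint to infinity. The difficulty in proving the inequality is that the Hausdorff distance only sees the cut locus as a set, whose structure near conjugate cut points can be very complicated.

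Theorem~\ref{T:TOP} raises the question of whether stability can be dropped from the CLT. Bhattacharya and Lin \cite[Corollary 2.3]{BL} state the CLT without it, under moment, continuity and non-singularity conditions (A4)--(A6), recalled in Section~\ref{S:CLT}, together with the following one:
\begin{itemize}
\item[(C)] The measure vanishes on some neighborhood of the cut locus of its Fr\'echet mean.
\end{itemize}
The counterexample in \cite[Section 4]{EGHT} shows that a differentiability hypothesis used in their proof may fail. We show that the conclusion itself may fail.

\begin{theorem}\label{T:CLT}
Let $M$ be open and suppose that $M$ is a surface or has no conjugate points. Let $p\in M$ have non-empty cut locus, let $a_n>0$ tend to $0$, and let $\Psi\colon M\to[0,\infty)$ be locally bounded. Then there is a discrete probability measure $\mu$ with unique Fr\'echet mean $p$ that satisfies \textup{(C)}, \textup{(A4)}, \textup{(A6)} and $\int\Psi\,d\mu<\infty$, and such that
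\[
\limsup_{n\to\infty}\Prb\big(\dd(q_n,p)>a_n\big)\geq\tfrac12
\]
for every choice of Fr\'echet sample means $q_n$. If $M$ has no conjugate points, one can also arrange \textup{(A5)}, with its supremum taken over the points of twice differentiability.
\end{theorem}

Section~\ref{S:CUT} collects the facts we need about cut points. Theorem~\ref{T:TOP} is proved in Section~\ref{S:TOP}, Theorem~\ref{T:LIP} and Corollary~\ref{C:RIC} in Section~\ref{S:LIP}, and Theorem~\ref{T:CLT} in Section~\ref{S:CLT}.

\section{The cut locus}\label{S:CUT}

In this section we fix notation and prove a lemma on conjugate cut points. For the standard facts we refer to \cite[Chapter III, Section 4]{Sa}.

\subsection{Background}
Let $\pi\colon UM\to M$ be the unit tangent bundle and let $\gamma_u\colon\RR\to M$ be the geodesic with initial velocity $u$. The cut time $t\colon UM\to(0,\infty]$ is continuous, so $\cC=\{u: t(u)<\infty\}$ is open. For $u\in\cC$ with $\pi(u)=p$, put
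\[
c(u)=\gamma_u(t(u)),\qquad e(u)=\gamma_u'(t(u)),\qquad \nu(u)=\dim\ker d(\exp_p)_{t(u)u}.
\]
The function $\nu$ is upper semicontinuous, and $t(-e(u))=t(u)$. In particular, $x\in\Cut(p)$ if and only if $p\in\Cut(x)$. The set $\Cut(p)$ is closed and has empty interior. A point $x$ lies outside it if and only if there is a unique minimal geodesic from $p$ to $x$ and its endpoints are not conjugate along it. This geodesic then depends continuously on $(p,x)$.

\begin{definition}
Two distinct vectors $u,u'\in\cC$ are \emph{partners} if $\pi(u)=\pi(u')$ and $c(u)=c(u')$. Their \emph{ratio} is
\[
R(u,u')=\frac{|u-u'|}{|e(u)-e(u')|}.
\]
\end{definition}

Partners are exactly the initial velocities of two distinct minimal geodesics with the same endpoints. Every $u\in\cC$ with $\nu(u)=0$ has a partner.

For $p\neq y$, let $\cG(p,y)$ be the compact set of pairs $(u,e)$ formed by the initial and terminal unit velocities of the minimal geodesics from $p$ to $y$. For each such pair and small $v\in T_pM$, $w\in T_yM$, the first variation formula gives
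\[
\dd(\exp_pv,\exp_yw)\leq\dd(p,y)+\langle e,w\rangle-\langle u,v\rangle+C(|v|^2+|w|^2),
\]
where $C$ is locally uniform in $(p,y)$. Applying this both at $(p,y)$ and at nearby pairs yields the following well-known facts (cf.\ \cite[Lemma 2.1]{IT2}).
\begin{itemize}
\item[(V1)] The one-sided derivative of $\dd$ at $(p,y)$ in the direction $(v,w)$ is the minimum of $\langle e,w\rangle-\langle u,v\rangle$ over $\cG(p,y)$.
\item[(V2)] If $\rho_i\downarrow0$ and $(v_i,w_i)\to(v,w)$, then every limit of minimal geodesics from $\exp_p(\rho_iv_i)$ to $\exp_y(\rho_iw_i)$ attains this minimum.
\end{itemize}
From (V1) for the directions $\pm(v,w)$ we also get:
\begin{itemize}
\item[(V3)] If $\dd$ is differentiable along a smooth curve through $(p,y)$ with velocity $(v,w)$, then $\langle e,w\rangle-\langle u,v\rangle$ is constant on $\cG(p,y)$.
\end{itemize}

\subsection{Conjugate cut points}
Part (1) of the next lemma belongs to the circle of ideas of Warner \cite{Wa} and Itoh--Tanaka \cite{IT1}. Part (2) is proved in \cite{IT1} for $j=1$, and by Angulo Ardoy and Guijarro \cite{AG} for $j=2$; the bound for general $j$ is conjectured in \cite[Section 2.5]{AG}. We need all multiplicities and a variable base point, so we give a proof.

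\begin{lem}\label{L:CONJ}
Let $j\geq1$ and $p\in M$.
\begin{itemize}
\item[(1)] If $\nu\equiv j$ on an open set $O\subseteq\cC$, then $t$ and $c$ are smooth on $O$, and $c|_{O\cap U_pM}$ has constant rank $m-1-j$. The kernel of its differential at $u$ consists of the vectors $J'(0)$, where $J$ is a Jacobi field along $\gamma_u$ vanishing at $0$ and $t(u)$.
\item[(2)] The set $\{c(u): u\in\cC\cap U_pM,\ \nu(u)=j\}$ is empty if $j\geq m$, and has Hausdorff dimension at most $m-1-j$ otherwise.
\end{itemize}
\end{lem}

\begin{proof}
The Gauss lemma gives $\nu\leq m-1$. Let $\nu(u_0)=j$ and $v_0=t(u_0)u_0$. For $v\in TM$ near $v_0$, let $q(v)$ be its foot point, $z(v)=\exp(v/2)$ and $x(v)=\exp(v)$. The function
\[
f(q,z,x)=\dd(q,z)^2+\dd(z,x)^2
\]
is smooth near $(q(v_0),z(v_0),x(v_0))$, and $\partial_zf=0$ at $(q(v),z(v),x(v))$. Fix coordinates for $z$ and let $Q(v)$ be the symmetric matrix $\partial_z^2f$ at this point. Differentiating along a fiber $T_qM$ gives
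\[
Q\,dz+\partial_x\partial_zf\,dx=0.
\]
The maps $dz$ and $\partial_x\partial_zf$ are invertible, since neither half of the geodesic has conjugate endpoints. Hence $\ker Q=dz(\ker dx)$, and $\det Q$ equals $\det dx$ times a nowhere vanishing function. If the geodesic $\exp(sv)$, $0\leq s\leq1$, is minimal, then $z(v)$ minimizes $f(q(v),\cdot,x(v))$, and so $Q(v)\geq0$.

Let $\lambda(v)$ be the sum of the $j$ smallest eigenvalues of $Q(v)$. At $v_0$ these vanish and the others are positive, so $\lambda$ is smooth near $v_0$. It is classical that $s\mapsto\det d(\exp)_{sv_0}$ vanishes at $s=1$ to order exactly $j$. Indeed, if $J_1,\dots,J_m$ is a basis of the Jacobi fields vanishing at $s=0$, of which the first $j$ vanish at $s=1$, then $J_1'(1),\dots,J_j'(1),J_{j+1}(1),\dots,J_m(1)$ are linearly independent. For $s<1$ near $1$, the $j$ smallest eigenvalues of $Q(sv_0)$ are therefore positive, each is $O(1-s)$, and their product is comparable to $(1-s)^j$. So each is comparable to $1-s$, and the radial derivative of $\lambda$ at $v_0$ is non-zero. Near $v_0$, the set $\Sigma=\{\lambda=0\}$ is thus a smooth radial graph $\{\tilde t(u)u\}$ over a neighborhood of $u_0$ in $UM$.

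Now let $u$ be near $u_0$ with $\nu(u)=j$, and put $v=t(u)u$ and $q=\pi(u)$. Then $\lambda(v)=0$, so $t(u)=\tilde t(u)$. Since $z(v)$ is a minimum point, the cubic form $\partial_z^3f(\kappa,\kappa,\kappa)$ vanishes for $\kappa\in\ker Q(v)$. By polarization, the trilinear form $\partial_z^3f$ vanishes on $\ker Q(v)$. For $\eta\in\ker d(\exp_q)_v$ we obtain
\[
d\lambda(\eta)=\operatorname{tr}\Big(\partial_z^3f(dz(\eta),\cdot,\cdot)\big|_{\ker Q(v)}\Big)=0.
\]
Thus $\ker d(\exp_q)_v$ is tangent to the hypersurface $\Sigma\cap T_qM$, and the restriction of $\exp_q$ to this hypersurface has rank $m-1-j$ at $v$. This proves (1).

By the Sard--Federer theorem \cite[3.4.3]{Fe}, a $C^\infty$ map sends the set where its rank is at most $r$ to a set of Hausdorff dimension at most $r$. Applying this to countably many hypersurfaces $\Sigma\cap T_pM$ proves (2).
\end{proof}

\section{Topological and metric stability}\label{S:TOP}

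In this section we treat the two notions introduced in \cite{EGHT}.

\subsection{Proof of Theorem~\ref{T:TOP}}
The proof rests on the following observation.

\begin{lem}\label{L:OPEN}
If $O\subseteq M$ is an open set, then so is $\Cut(O)$.
\end{lem}

\begin{proof}
The map $\iota(u)=-e(u)$ is a continuous involution of $\cC$, hence a homeomorphism. We have $\Cut(O)=\pi\big(\iota(\cC\cap\pi^{-1}(O))\big)$, and $\pi$ is an open map.
\end{proof}

Let $M$ be open and let $\Cut(p)$ be topologically stable. We claim that, for some integer $k\geq1$,
\begin{equation}\label{E:FAR}
\{x\in\Cut(B(p,1/k)):\dd(p,x)>k\}\subseteq\Cut(p).
\end{equation}
This is a standard argument for upper semicontinuous set-valued maps (cf.\ \cite{Ch}). If the claim fails, choose for each $k$ a point $x_k$ violating \eqref{E:FAR}. These points form a closed set. Its complement is an open neighborhood of $\Cut(p)$ containing no $\Cut(B(p,r))$, a contradiction.

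By Lemma~\ref{L:OPEN}, the left-hand side of \eqref{E:FAR} is open. Since $\Cut(p)$ has empty interior, it is empty. So, for $q\in B(p,1/k)$, the continuous function $t$ maps the connected sphere $U_qM$ into $(0,k+1]\cup\{\infty\}$. A ray starts at $q$, because $M$ is open. Hence $t\equiv\infty$ on $U_qM$, that is, $\Cut(q)=\emptyset$. The converse implication is immediate.

Finally, all cut loci are empty if and only if every $\exp_p$ is a diffeomorphism, which means that $M$ is simply connected and has no conjugate points. The closed case is \cite[Corollary 3.8]{EGHT}. \qed

\subsection{Metric stability}
In contrast, metric stability does not restrict the underlying manifold.

\begin{prop}\label{P:FLEX}
Every open manifold admits a complete metric with metrically stable cut locus.
\end{prop}

\begin{proof}
Start with a complete metric $g_0$. Choose a closed discrete set $\{z_i\}$ whose distance from $x$ tends to $0$ as $x\to\infty$. Choose disjoint balls $B_i=B(z_i,r_i)$, with $r_i\to0$, on which normal coordinates are $2$-bi-Lipschitz. Rescale these coordinates so that $B_i=\{|x|<1\}$. On $B_i$, replace $g_0$ by
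\[
\chi\,\frac{r_i^2\,|dx|^2}{(1+4|x|^2)^2}+(1-\chi)\,g_0,
\]
where $\chi$ is a cut-off function with compact support in $B_i$ that equals $1$ for $|x|\leq3/4$. The new metric is bi-Lipschitz to $g_0$, hence complete. In it, $\{|x|\leq3/4\}$ is a spherical cap centered at $z_i$ and larger than a hemisphere.

Let $p\notin B_i$. The extension of a minimal geodesic from $p$ to $z_i$ crosses this cap along a diameter, which contains a pair of conjugate points in its interior. So its cut point lies in $B_i$. It follows that, for every $p\in M$ and $\varepsilon>0$, the set $K=M\setminus B(\Cut(p),\varepsilon)$ is compact. If there were $u_n\in\cC$ with $\pi(u_n)\to p$ and $c(u_n)\in K$, then the continuity of $t$ would give a point of $K\cap\Cut(p)$. This is impossible, so $\Cut(p)$ is metrically stable.
\end{proof}

\section{Lipschitz stability}\label{S:LIP}

In this section we prove the bigon inequality and deduce Theorem~\ref{T:LIP} and Corollary~\ref{C:RIC}.

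\begin{definition}[Lipschitz stability]\label{D:LIP}
Let $U\subseteq M$ be an open set and let $L>0$. The cut locus is \emph{$L$-stable on $U$} if
\[
\dd(x,\Cut(p))\leq L\,\dd(p,q)\qquad\text{for all $p,q\in U$ and $x\in\Cut(q)$},
\]
where $\dd(x,\emptyset)=\infty$. It is \emph{Lipschitz stable} if every point has a neighborhood on which it is $L$-stable for some $L$.
\end{definition}

\begin{example}[Weakly symmetric spaces]
Suppose that any two points of $M$ are interchanged by an isometry, as happens in a symmetric space. For $x\in\Cut(q)$ we then have $\dd(x,\Cut(p))=\dd(p,\Cut(x))\leq\dd(p,q)$. Hence the cut locus is $1$-stable on $M$.
\end{example}

\subsection{The bigon inequality}

\begin{prop}\label{P:BIGON}
If the cut locus is $L$-stable on $U$, then $R(u,u')\leq L$ for all partners $u,u'$ with foot point in $U$.
\end{prop}

Write $\cC_U=\cC\cap\pi^{-1}(U)$, and let $A\subseteq\cC_U$ be the set of vectors that have \emph{some} partner with ratio at most $L$. The first two lemmas below show that $A$ is dense in $\cC_U$. The third shows that density implies the proposition.

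\begin{lem}\label{L:NONCONJ}
If the cut locus is $L$-stable on $U$, then $A$ contains every $u_0\in\cC_U$ with $\nu(u_0)=0$.
\end{lem}

\begin{proof}
Put $p=\pi(u_0)$, $y=c(u_0)$, $e_0=e(u_0)$ and $\ell=t(u_0)$. Since $\exp_p$ is a diffeomorphism near $\ell u_0$, the pair $(u_0,e_0)$ is isolated in $\cG(p,y)$. Among the other pairs, choose $(u_1,e_1)$ so that $\beta=|e_1-e_0|>0$ is as small as possible. Fix numbers
\[
0<\kappa<\frac\beta2,\qquad \sigma>\frac{\beta^2}{2|u_1-u_0|},
\]
and let $x_\rho=\exp_y(-\rho e_0)$.

We first claim that $\dd(x_\rho,\Cut(p))\geq\kappa\rho$ for small $\rho>0$. Otherwise there are cut points $x_i=\exp_y(\rho_iw_i)$ of $p$ with $\rho_i\downarrow0$ and $w_i\to w$, where $|w+e_0|\leq\kappa$. For each $(u,e)\in\cG(p,y)$ other than $(u_0,e_0)$,
\[
\langle e-e_0,w\rangle\geq\tfrac12|e-e_0|^2-\kappa|e-e_0|>0.
\]
By (V2), all minimal geodesics from $p$ to $x_i$ converge to $\gamma_{u_0}|_{[0,\ell]}$. For large $i$ there is thus only one, and its endpoints are not conjugate. This contradicts $x_i\in\Cut(p)$.

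Next we claim that $\dd(p,\Cut(x_\rho))\leq\sigma\rho$ for small $\rho$. Let $v=\sigma(u_1-u_0)/|u_1-u_0|$. Then
\[
\langle e_1-e_0,-e_0\rangle-\langle u_1-u_0,v\rangle=\tfrac12\beta^2-\sigma|u_1-u_0|<0.
\]
By (V2), the minimal geodesics from $\exp_p(\rho v)$ to $x_\rho$ stay away from $(u_0,e_0)$ as $\rho\to0$. Consider the minimal geodesics from $\exp_p(s\rho v)$ to $x_\rho$, for $0\leq s\leq1$. For small $\rho$ they are all close to $\cG(p,y)$, and for $s=0$ the only one is a segment of $\gamma_{u_0}$. Since $(u_0,e_0)$ is isolated, they cannot form a continuous family. So $\exp_p(s\rho v)\in\Cut(x_\rho)$ for some $s$, as claimed.

The two claims and $L$-stability give $\kappa\leq L\sigma$. Letting $\kappa$ and $\sigma$ tend to their bounds, we obtain $|u_1-u_0|\leq L\beta$.
\end{proof}

\begin{lem}\label{L:DENSE}
If the cut locus is $L$-stable on $U$, then $A$ is dense in $\cC_U$.
\end{lem}

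\begin{proof}
Suppose that the open set $\cC_U\setminus\overline A$ is non-empty. Let $k$ be the minimum of $\nu$ on it, and let $O$ be the subset where the minimum is attained. Then $O$ is open in $UM$, and $k\geq1$ by Lemma~\ref{L:NONCONJ}. Fix $p\in\pi(O)$. By Lemma~\ref{L:CONJ}(1), the set $c(O\cap U_pM)$ contains a submanifold of dimension $m-1-k$. By Lemma~\ref{L:CONJ}(2), it therefore contains a point $y$ such that $\nu\leq k$ on all of the compact set
\[
F=\{u\in\cC\cap U_pM: c(u)=y\}.
\]
Put $\ell=\dd(p,y)$ and $F_0=F\cap O$. By Lemma~\ref{L:CONJ}(1), $F_0$ is a non-empty submanifold of dimension $k$.

Let $u(s)$ be a smooth curve in $O$ with $u(0)\in F_0$, and let $(v,w)$ be the velocity of $(\pi(u(s)),c(u(s)))$ at $s=0$. The distance between these two points is the smooth function $t(u(s))$. Hence (V3) gives
\begin{equation}\label{E:TANGENT}
\langle u'-u'',v\rangle=\langle e(u')-e(u''),w\rangle\qquad\text{for all }u',u''\in F.
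\end{equation}

\emph{Step 1: The ratio is constant.} Let $u\in F_0$ and take $u(s)=\gamma_u'(s)$. Then $v=u$ and $w=a\,e(u)$ for some $a\in\RR$. With $u''=u$, equation \eqref{E:TANGENT} becomes
\[
|u'-u|^2=a\,|e(u')-e(u)|^2\qquad\text{for all }u'\in F.
\]
So $u$ has the same ratio with all of its partners. Any two distinct elements of $F_0$ are partners, so this ratio is a number $R_0$ independent of $u\in F_0$. Since $F_0\cap A=\emptyset$, we have $R_0>L$. Differentiating along $F_0$ and using Lemma~\ref{L:CONJ}(1), we find that, for $u\in F_0$,
\begin{equation}\label{E:JACOBI}
|J'(0)|=R_0\,|J'(\ell)|\quad\text{for every Jacobi field $J$ along $\gamma_u$ with }J(0)=J(\ell)=0.
\end{equation}

\emph{Step 2: $F_0$ is compact.} Let $u_*\in\overline{F_0}\subseteq F$. By continuity, $u_*$ has ratio $R_0$ with each of its partners. As $u\in F_0$ tends to $u_*$, the $k$-dimensional spaces of Jacobi fields in \eqref{E:JACOBI} subconverge to a $k$-dimensional space of such fields along $\gamma_{u_*}$. Since $\nu(u_*)\leq k$, it follows that $\nu(u_*)=k$ and that \eqref{E:JACOBI} holds for $u_*$.

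Suppose that $u_*\in\overline A$. Then there are partners $u_i,u_i'$ with $u_i\to u_*$ and $R(u_i,u_i')\leq L$. We may assume that $u_i'\to u'\in F$. If $u'\neq u_*$, then $R(u_i,u_i')\to R(u_*,u')=R_0$. If $u'=u_*$, we may assume that $(u_i'-u_i)/|u_i'-u_i|$ converges to a unit vector $\eta$. Let $J$ be the Jacobi field along $\gamma_{u_*}$ with $J(0)=0$ and $J'(0)=\eta$. The geodesics $\gamma_{u_i}$ and $\gamma_{u_i'}$ meet at time $t(u_i)\to\ell$. By the smoothness of the geodesic flow, $J(\ell)=0$ and $R(u_i,u_i')\to1/|J'(\ell)|=R_0$. Both cases contradict $R_0>L$. Thus $u_*\notin\overline A$, and so $u_*\in F_0$.

\emph{Step 3: $F=F_0$.} For $u\in F_0$, let $T_u\subseteq T_yM$ be the image of the differential of $c|_{O\cap U_pM}$ at $u$. It has dimension $m-1-k$. By \eqref{E:TANGENT} with $v=0$,
\begin{equation}\label{E:PERP}
e(u')-e(u'')\perp T_u\qquad\text{for all }u',u''\in F.
\end{equation}
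Hence $e(F)$ lies in the intersection $S$ of $U_yM$ with an affine subspace of dimension $k+1$. As $S$ has more than one point, it is a $k$-sphere, and it is connected because $k\geq1$. The map $e$ is continuous and injective on $F$. So $e(F_0)$ is open in $S$ by invariance of domain, and closed by Step 2. Therefore $e(F_0)=S$, and $F=F_0$ by injectivity.

\emph{Step 4: The cut locus moves too fast.} Fix distinct $u',u''\in F$ and put
\[
v=\frac{u'-u''}{|u'-u''|},\qquad n=\frac{e(u')-e(u'')}{|e(u')-e(u'')|}.
\]
Every cut point of $p$ close to $y$ has the form $c(u)$ with $u$ close to $F=F_0$. By compactness, the constant rank theorem and \eqref{E:PERP}, the part of $\Cut(p)$ near $y$ lies in finitely many submanifolds through $y$, all orthogonal to $n$ at $y$. Choose a smooth curve $u(s)$ in $O$ starting at $u'$ whose foot point has initial velocity $v$. By \eqref{E:TANGENT}, the initial velocity $w$ of $c(u(s))$ satisfies $\langle n,w\rangle=R_0$. As $s\downarrow0$ we get
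\[
\dd\big(c(u(s)),\Cut(p)\big)\geq R_0s-o(s),\qquad \dd\big(\pi(u(s)),p\big)=s+o(s).
\]
Now $L$-stability gives $R_0\leq L$, a contradiction.
\end{proof}

For $u\in UM$, let $\tau_u(s)=s+t(\gamma_u'(s))$. Thus, for $s'\geq s$, the geodesic $\gamma_u$ is minimal on $[s,s']$ exactly when $s'\leq\tau_u(s)$. The function $\tau_u$ is continuous and non-decreasing. The next lemma does not assume stability. Its proof cuts the two corners of a bigon, as in \cite[Section 3]{Iv}, and keeps track of the exact constant.

\begin{lem}\label{L:SLIDE}
Suppose that $A$ is dense in $\cC_U$. Then:
\begin{itemize}
\item[(1)] each $\tau_u$ is $L^2$-Lipschitz on every interval on which it is finite and $\gamma_u$ stays in $U$;
\item[(2)] all partners in $\cC_U$ have ratio at most $L$.
\end{itemize}
\end{lem}

\begin{proof}
Let $a,a'$ be unit vectors at a common point of a given compact set, and fix a small $r>0$. For $|h|\leq r/2$, the function
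\[
G(h,a,a')=\dd(\exp(ha),\exp(ra'))-(r-h)
\]
is smooth. At $h=0$ we have $G=0$ and $\partial_hG=\frac12|a-a'|^2$. For every $h$, both $G$ and its derivative with respect to $a'$ vanish at $a'=a$. The same is then true of $\partial_h^2G$, and so
\[
G(h,a,a')\leq\big(\tfrac h2+Ch^2\big)|a-a'|^2 .
\]

Fix $u_0\in\cC_U$. Let $u$ be near $u_0$, let $u'$ be a partner of $u$, and put $\ell=t(u)$. Join $\gamma_u(h)$ to $\gamma_u(\ell+k)$ through the points $\gamma_{u'}(r)$ and $\gamma_{u'}(\ell-r)$. The resulting path has length $\ell+k-h+G(h,u,u')+G(-k,-e(u),-e(u'))$. If $\gamma_u$ is minimal on $[h,\ell+k]$ and $|h|,|k|\leq r/2$, it follows that
\begin{equation}\label{E:CORNER}
0\leq\big(\tfrac h2+Ch^2\big)|u-u'|^2+\big(-\tfrac k2+Ck^2\big)|e(u)-e(u')|^2 .
\end{equation}
Here $r$ and $C$ do not depend on $u$ or $u'$.

Let $K>L^2$. If $R(u,u')\leq L$, then \eqref{E:CORNER} fails for $k=Kh$ and $0<h\leq h_0$, where $h_0$ depends only on $r,C,K,L$. Hence $\tau_u(h)\leq\tau_u(0)+Kh$ for these $h$ and all $u\in A$ near $u_0$. By density and the continuity of $t$, the same holds for $u_0$. The upper right Dini derivative of $\tau_u$ is therefore at most $L^2$ at every $s$ with $\gamma_u'(s)\in\cC_U$. This proves (1).

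Let $u,u'\in\cC_U$ be any partners. By (1), $\gamma_u$ is minimal on $[-s,\ell-L^2s]$ for small $s>0$. Put $h=-s$ and $k=-L^2s$ in \eqref{E:CORNER}, divide by $s$, and let $s\to0$. This gives (2).
\end{proof}

Proposition~\ref{P:BIGON} follows from Lemmas~\ref{L:DENSE} and~\ref{L:SLIDE}.

\subsection{Proof of Theorem~\ref{T:LIP}}
Let $\gamma$ be a ray and put $b_s(q)=\dd(q,\gamma(s))-s$. As $s\to\infty$, these functions converge locally uniformly to the Busemann function $b$, which is $1$-Lipschitz. Fix $q_0\in M$. Choose $r_0>0$, smaller than the injectivity radius at $q_0$, such that the cut locus is $L$-stable on a neighborhood of $\overline B(q_0,r_0)$.

Let $q\in\overline B(q_0,r_0)$ and let $s$ be large. Choose $(u_0,e_0)\in\cG(q,\gamma(s))$ with $e_0$ as close as possible to $\gamma'(s)$. For every $(u,e)\in\cG(q,\gamma(s))$, Proposition~\ref{P:BIGON} gives
\[
|u-u_0|\leq L|e-e_0|\leq2L|e-\gamma'(s)|.
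\]
By (V1), the one-sided derivative of $(q,s)\mapsto b_s(q)$ in the direction $(-u_0,-4L^2)$ is therefore
\begin{equation}\label{E:SLOPE}
\min_{(u,e)}\Big(1-\tfrac12|u-u_0|^2+2L^2|e-\gamma'(s)|^2\Big)\geq1 .
\end{equation}
For large $S$, consider the continuous function
\[
\phi(r)=\max\{\,b_{S-4L^2r}(q):\dd(q_0,q)\leq r\,\},\qquad 0\leq r\leq r_0.
\]
Applying \eqref{E:SLOPE} at a maximum point shows that the lower right Dini derivative of $\phi$ is at least $1$ on $[0,r_0)$. Hence $\phi(r_0)\geq b_S(q_0)+r_0$. Letting $S\to\infty$, we find a point $q_+$ with $\dd(q_0,q_+)=r_0$ and $b(q_+)=b(q_0)+r_0$.

A limit of minimal geodesics from $q_0$ to $\gamma(s)$ gives a unit vector $u$ such that
\begin{equation}\label{E:CORAY}
b(\gamma_u(r))=b(\gamma_u(0))-r\qquad\text{for all }r\geq0 .
\end{equation}
With $q_-=\gamma_u(r_0)$, we have
\[
b(q_+)-\dd(q_+,\cdot)\leq b\leq b(q_-)+\dd(q_-,\cdot).
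\]
Both bounds are smooth near $q_0$ and agree with $b$ at $q_0$. So $b$ is differentiable at $q_0$, and $-\nabla b(q_0)$ is the only unit vector at $q_0$ satisfying \eqref{E:CORAY}. Since \eqref{E:CORAY} defines a closed subset of $UM$, the gradient $\nabla b$ is continuous. This proves (1).

The ray $\gamma$ is an integral curve of the continuous unit field $-\nabla b$. By Peano's theorem and completeness, it extends to an integral curve defined on $\RR$. This curve has unit speed, and the $1$-Lipschitz function $b$ decreases at unit rate along it. It is therefore a line, which proves (2).

Finally, choose a smooth function $\tilde b$ with $|\nabla\tilde b-\nabla b|<1/2$. The smooth field $\nabla\tilde b/|\nabla\tilde b|^2$ is bounded, hence complete. Its flow gives a diffeomorphism from $\tilde b^{-1}(0)\times\RR$ onto $M$. \qed

\subsection{Proof of Corollary~\ref{C:RIC}}
We need to know that closed manifolds are Lipschitz stable. We deduce this from the theorem of Itoh and Tanaka \cite{IT2} that the cut time of a closed submanifold of a closed manifold is a Lipschitz function on its unit normal bundle.

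\begin{lem}\label{L:CLOSED}
The cut locus of a closed manifold is Lipschitz stable.
\end{lem}

\begin{proof}
The geodesic flow is uniformly Lipschitz for times bounded by the diameter, so the ratios of all partners are bounded by some $L$. Vectors with a partner are dense in $UM$. Indeed, in any open set consider the open subset where $\nu$ is minimal; there either $\nu=0$, or the fibers of $c$ have positive dimension by Lemma~\ref{L:CONJ}(1). By Lemma~\ref{L:SLIDE}, all the functions $\tau_u$ are $L^2$-Lipschitz (compare \cite[Proposition 3.1]{Iv}).

Let $\sigma(u)$ be the largest $s$ such that $\gamma_u$ is minimal on $[-s,s]$, so that $\tau_u(-\sigma(u))=\sigma(u)$. The geodesics normal to the diagonal of $M\times M$ are $s\mapsto(\gamma_u(-s),\gamma_u(s))$, and the distance from $(x,y)$ to the diagonal is $\dd(x,y)/\sqrt2$. Hence $\sqrt2\,\sigma$ is the cut time of the diagonal, and $\sigma$ is Lipschitz on $UM$.

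Let $u,\tilde u\in UM$ be at distance $\delta$ and put $\ell=t(u)$. Since $\sigma(\gamma_u'(\ell/2))=\ell/2$, we have $\sigma(\gamma_{\tilde u}'(\ell/2))=\ell/2+\varepsilon$ with $|\varepsilon|\leq C\delta$. This says that $\tau_{\tilde u}(-\varepsilon)=\ell+\varepsilon$, and so $|t(\tilde u)-\ell|\leq(1+L^2)|\varepsilon|$. Thus $t$ and $c$ are Lipschitz on $UM$. Given $x=c(u)\in\Cut(q)$, parallel transport of $u$ along a minimal geodesic from $q$ to $p$ now produces a point of $\Cut(p)$ within $C'\dd(p,q)$ of $x$.
\end{proof}

The lemma is obvious for a point or a circle. The cut locus of $(p,v)$ in $N\times\RR^k$ is $\Cut(p)\times\RR^k$, so these products are Lipschitz stable when $N$ is closed.

Conversely, let $M$ have non-negative Ricci curvature and Lipschitz stable cut locus. By the Cheeger--Gromoll splitting theorem \cite{CG}, $M$ is isometric to $N\times\RR^k$, where $N$ contains no line. If $N$ were non-compact, then $N\times\{0\}$ would contain a ray of $M$. By Theorem~\ref{T:LIP}, this ray would extend to a line, which lies in the totally geodesic submanifold $N\times\{0\}$. Hence $N$ is compact. \qed

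\begin{rem}
By Theorem~\ref{T:LIP}(3), the plane and the cylinder are the only open surfaces that carry a complete metric with Lipschitz stable cut locus. Proposition~\ref{P:FLEX} thus shows that Theorem~\ref{T:LIP} is false under metric stability alone. Hyperbolic space shows that the product in Theorem~\ref{T:LIP}(3) need not be isometric.
\end{rem}

\section{Fr\'echet means without stability}\label{S:CLT}

In this section we prove Theorem~\ref{T:CLT}.

\subsection{The hypotheses of the Central Limit Theorem}
For a finite measure $\xi$ on $M$, let $F_\xi(q)=\int\dd(q,x)^2\,d\xi(x)$. Its minimizers are the \emph{Fr\'echet means} of $\xi$. Given independent random points $Y_1,\dots,Y_n$ with law $\mu$, the \emph{Fr\'echet sample means} are the minimizers of $\widehat F_n=\frac1n\sum_i\dd(\cdot,Y_i)^2$. Suppose that $\mu$ has unique mean $p$, and put $h(v,x)=\dd(\exp_pv,x)^2$. With derivatives taken in $v$, the conditions of \cite{BL} are:
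\begin{itemize}
\item[(A4)] $\EE|Dh(0,Y_1)|^2<\infty$ and $\EE|D^2h(0,Y_1)|<\infty$.
\item[(A5)] $\EE\sup_{|v|<\varepsilon}|D^2h(v,Y_1)-D^2h(0,Y_1)|\to0$ as $\varepsilon\to0$.
\item[(A6)] The matrix $\Lambda=\EE D^2h(0,Y_1)$ is non-singular.
\end{itemize}
In (A5) we take the supremum over those $v$ at which $h(\cdot,Y_1)$ is twice differentiable.

\subsection{Proof of Theorem~\ref{T:CLT}}
Apart from (A5), we only use the following property of $p$:
\begin{itemize}
\item[(N)] There are vectors $u\in\cC\cap U_pM$ with $\nu(u)=0$ and $t(u)$ arbitrarily large.
\end{itemize}
To verify it, note that $\cC\cap U_pM$ is a non-empty proper open subset of $U_pM$, and that $t\to\infty$ at its boundary. This suffices if there are no conjugate points. If $m=2$ and (N) fails, then $\nu\equiv1$ on an arc on which $t$ is unbounded. The image of this arc under $c$ is connected and, by Lemma~\ref{L:CONJ}(2), has Hausdorff dimension $0$. It is therefore a point, which is absurd.

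We build $\mu$ by repeatedly adding a small, distant mass that almost creates a second mean. That measures close to one with several means are hard to estimate is the idea behind the lower bounds of Hundrieser, Eltzner and Huckemann \cite{HEH}.

Fix $r>0$ smaller than the injectivity radius at $p$. For $x\notin\Cut(p)$, put
\[
\Theta(x)=1+\Psi(x)+\dd(p,x)^2+|D^2h(0,x)| .
\]
Call a measure $\xi\geq\delta_p$ \emph{admissible} if its support is finite and disjoint from $\Cut(p)$, if $p$ is the unique minimizer of $F_\xi$, and if $\Hess F_\xi(p)>I$. For instance, $\delta_p$ is admissible. We write $\bar\xi=\xi/\xi(M)$. Let $E_n\subseteq M^n$ be the set of samples all of whose sample means lie at distance greater than $a_n$ from $p$.

\begin{lem}\label{L:STEP}
Let $\xi$ be admissible, $\varepsilon>0$ and $N\geq1$. There are an integer $n>N$ and a measure $\omega$, supported at one point at distance $r$ from $p$ and one point at distance greater than $N$ from $p$, such that $\xi'=\xi+\omega$ is admissible,
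\[
\int\Theta\,d\omega<\varepsilon\qquad\text{and}\qquad (\bar\xi')^{\otimes n}(E_n)>\tfrac12-\varepsilon .
\]
\end{lem}

\begin{proof}
By (N), choose $u$ with $\nu(u)=0$ and $\ell=t(u)>N+1$. Let $u'$ be a partner of $u$. For $0\leq\rho\leq1$, put
\[
\omega_\rho=\delta_{\gamma_u(\ell-\rho)}+\frac{\ell-\rho}{r}\,\delta_{\gamma_u(-r)} .
\]
For $\rho>0$, the function $F_{\omega_\rho}$ is smooth near $p$ and its gradient at $p$ vanishes. Since $\nu(u)=0$, the map $(q,v)\mapsto(q,\exp_qv)$ has a smooth local inverse $v(q,x)$ with $v(p,c(u))=\ell u$. For small $\rho>0$ we have $\dd(q,x)^2=|v(q,x)|^2$ near $(p,\gamma_u(\ell-\rho))$. Hence $\int\Theta\,d\omega_\rho$ is bounded for $0<\rho\leq1$. We can therefore fix $w_0>0$ such that
\[
w\int\Theta\,d\omega_\rho<\varepsilon\quad\text{and}\quad\Hess F_{\xi+w\omega_\rho}(p)>I\qquad\text{for }0\leq w\leq w_0,\ 0<\rho\leq1.
\]
By (V1), the derivative of $F_{\xi+w_0\omega_0}$ at $p$ in the direction $u'-u$ is at most $-2w_0\ell|u'-u|^2<0$. So $p$ does not minimize this function. By continuity, we can fix $\rho>0$ such that $p$ does not minimize $F_{\xi+w_0\omega_\rho}$.

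Write $\xi_w=\xi+w\omega_\rho$ and $F_w=F_{\xi_w}$. On a small ball $B$ about $p$, the functions $\dd(\cdot,x)^2$ are smooth for all atoms $x$ of $\xi_{w_0}$, and the $F_w$ with $0\leq w\leq w_0$ are uniformly convex in normal coordinates, with minimum at $p$. Since $F_w$ is affine in $w$, the set of $w\in[0,w_0]$ for which $p$ is a global minimizer is an interval $[0,w_*]$ with $w_*<w_0$. For $w>w_*$, the minimizers of $F_w$ lie outside $B$, and they stay bounded because $\xi\geq\delta_p$. Letting $w\downarrow w_*$, we find a minimizer $q_*\notin B$ of $F_{w_*}$. In particular, $w_*>0$. For $w<w_*$, the function $F_w$ is a convex combination of $F_0$ and $F_{w_*}$ with positive weight on $F_0$, so $\xi_w$ is admissible.

Now sample from $\bar\xi_{w_*}$. With probability tending to $1$, the function $\widehat F_n$ is uniformly convex on $B$, with a fixed constant. Its gradient at $p$ is $O_{\Prb}(n^{-1/2})$. Hence
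\[
\inf_B\widehat F_n=\widehat F_n(p)-O_{\Prb}(1/n).
\]
The variable $\dd(q_*,Y_1)^2-\dd(p,Y_1)^2$ has mean zero, and it has positive variance because $p$ is an atom. By the classical CLT, the probability that $\widehat F_n(q_*)<\inf_B\widehat F_n$ tends to $1/2$. On this event no sample mean lies in $B$. As $a_n\to0$, there is $n>N$ with $\bar\xi_{w_*}^{\otimes n}(E_n)>\frac12-\varepsilon$. For this $n$, the probability $\bar\xi_w^{\otimes n}(E_n)$ is continuous in $w$. So we may take $\omega=w\omega_\rho$ with $w$ slightly smaller than $w_*$.
\end{proof}

Starting from $\xi_0=\delta_p$ and $n_0=1$, apply Lemma~\ref{L:STEP} repeatedly to obtain admissible measures $\xi_k$ and sample sizes $n_k$. Put
\[
m_k=\inf\{F_{\xi_k}(q)-F_{\xi_k}(p):\dd(p,q)\geq1/(k+1)\}>0.
\]
At step $k\geq1$ we use $N=n_{k-1}$ and $\varepsilon=2^{-k}\min_{i<k}\min\{m_i,1/n_i\}$. The measures $\xi_k$ increase to a finite measure $\xi$ with
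\begin{equation}\label{E:TAIL}
\int\Theta\,d(\xi-\xi_k)\leq2^{-k}\min\{m_k,1/n_k\}.
\end{equation}
Let $\mu=\bar\xi$. Its support lies in the union of $\overline B(p,r)$ and a divergent sequence outside $\Cut(p)$. This union is closed and disjoint from $\Cut(p)$, so (C) holds. The integrability of $\Theta$ gives (A4), the finiteness of $F_\mu$, and $\int\Psi\,d\mu<\infty$. Moreover, $\Lambda\geq I/\xi(M)$, which gives (A6).

If $k\geq1$ and $\dd(p,q)\geq1/(k+1)$, then \eqref{E:TAIL} yields $F_\xi(q)-F_\xi(p)\geq m_k-2^{-k}m_k>0$. Thus $p$ is the unique mean of $\mu$. Again by \eqref{E:TAIL}, the total variation distance between $\mu$ and $\bar\xi_k$ is at most $2^{-k}/n_k$. Hence
\[
\mu^{\otimes n_k}(E_{n_k})\geq\bar\xi_k^{\otimes n_k}(E_{n_k})-2^{-k}\geq\tfrac12-2^{1-k},
\]
which is the required estimate for the sample means.

Suppose finally that $M$ has no conjugate points. Then the squared distance on the universal cover is smooth. Fix a lift $\tilde p$ of $p$. For $|v|<r$, the value $h(v,x)$ is the least squared distance from $\exp_{\tilde p}v$ to the finitely many lifts of $x$ within $\dd(p,x)+2r$ of $\tilde p$. Where $h(\cdot,x)$ is differentiable, only one lift attains the minimum. So $|D^2h(v,x)|$ is bounded, wherever it exists, by a locally bounded function of $x$. Add this function to $\Psi$ before carrying out the construction. For each atom $x$ of $\mu$, the function $h(\cdot,x)$ is smooth near $0$. Condition (A5) now follows by dominated convergence. \qed

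\begin{rem}
Taking $a_n=n^{-1/4}$, we see that $\sqrt n\,\dd(q_n,p)$ need not be bounded in probability. So \cite[Corollary 2.3]{BL}, with (A5) read as above, is false on the flat cylinder and on the Beltrami trumpet, and no moment assumption repairs it. If (A5) is instead understood to require that $h(\cdot,Y_1)$ be almost surely $C^2$ on a fixed ball, then it already contains the differentiability hypothesis that (C) was meant to supply, and our measures do not satisfy it.
\end{rem}

\end{document}
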